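# A Short Proof of the Purity Guarantee for TopoFilter

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter for noisy labels should return data that are cleaner than its input. Wu et al. (2020) gave such a purity guarantee for TopoFilter, which combines the largest components of a nearest-neighbor graph with a local vote. In this paper, we give a short and elementary proof. The gain in minimum purity follows from Hoeffding's inequality and needs no topology. The gain in average purity follows from one covering argument and an identity between two averages. We recover both conclusions, with a minimum-purity bound at least as strong and for a wider range of neighborhood sizes. Read literally, the original statement is false, because it omits conditions on which its proof relies. We make the conditions explicit and show by examples that they cannot be dropped.

## 1 Introduction

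Training sets often contain wrong labels, and a common remedy is to discard suspicious examples before fitting a model. TopoFilter, proposed by Wu, Zheng, Goswami, Metaxas and Chen [11], does this in two steps. It keeps the largest connected component of each class in a $k$-nearest neighbor (KNN) graph. It then removes the points whose neighbors disagree with them too often.

The main theorem of [11] says that this procedure raises both the *minimum purity* and the *average purity* of the data. Its proof uses three lemmas (connectivity, isolation and filtering), a uniform deviation bound over all Euclidean balls [2], a limit of order statistics, and a long calculation with integrals. We know of no other proof.

In this paper, we start from the vote. The vote at a point estimates the noisy posterior of its label, and purity is a monotone function of that posterior. This already settles minimum purity. For average purity, we note that all points of one class that pass the vote lie in a single component. The component step therefore keeps all of them or none. If it keeps them, the filter is essentially a threshold on purity, and deleting the low values of a list raises its mean.

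To summarize, we use two lemmas and one identity. The only probabilistic tools we import are the law of large numbers and Hoeffding's inequality. We also correct the statement: the four assumptions listed in [11] do not imply its conclusions (Section 3), and Section 2.1 says exactly what we add.

**Related works.** Removing points that disagree with their neighbors goes back to Wilson [10], and Koplowitz and Brown [7] studied editing with a voting threshold. Closest to our approach, Bahri *et al.* [1] show that a KNN vote identifies the labels that differ from the Bayes label, away from the decision boundary. They assume a Hölder posterior and a density bounded below, and they treat neither components nor purity gains. Our Lemma 1 is a simple case of the uniform consistency of KNN regression [4, 6], proved by the standard argument.

Another line of work studies the connectivity of KNN graphs [8, 3]. Our Lemma 2 follows its usual chain-of-balls strategy, as does [11], and selects the balls by Vitali's classical greedy rule. Doubling measures have been used for the connectivity of geometric graphs in [9]. The idea of bounding purity through the noisy posterior is from [11]. Our contribution is the short route from these standard ideas to the theorem, together with the counterexamples.

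## 2 Method

We analyze one round of data selection, as in [11]. The input is a set $\mathbf X$ of $n$ points with observed binary labels, and $\mathbf X_i$ denotes the points labeled $i$.

**Algorithm $\mathcal A_\zeta$ (TopoFilter).**

1. Join two points if either is among the $k$ nearest neighbors of the other. Let $G_i$ be the subgraph induced on $\mathbf X_i$, and let $Q_i$ be its largest component.
2. Let $v(x)$ be the fraction of the $k$ nearest neighbors of $x$ that share its label. Say that $x$ *passes* if $v(x)\ge\zeta$, and *fails* otherwise.
3. Output $C_i=\{x\in Q_i: x\text{ passes}\}$ for $i=0,1$.

Step 2 appears in two forms in [11]. The description of the algorithm takes neighbors from $Q_0\cup Q_1$, which we call the *reduced pool*. The proof treats the neighbors' labels as independent Bernoulli variables, which corresponds to taking neighbors from the *full pool* $\mathbf X$. We cover both forms, and use the full pool unless stated otherwise. The baseline $\mathcal A_0$ outputs $C_i=\mathbf X_i$.

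### 2.1 Theoretical Guarantee of the Algorithm

We fix the notation and then state the purity and abundancy theorems. Complete proofs are in Appendix A.

**Notations.** The data are i.i.d. Their features have a law $\mu$ on $\mathbb R^d$, with a density and with support $\mathcal X$. A true label $y=i$ is observed as $\tilde y=j$ with probability $\tau_{ij}$, independently of the feature. Write $\eta_i(x)=P(y=i\mid x)$ and $\kappa=1-\tau_{01}-\tau_{10}$. The noisy posterior is
$$\tilde\eta_i(x)=P(\tilde y=i\mid x)=\kappa\,\eta_i(x)+\tau_{1-i,i}.$$
Put
$$\zeta_0=\frac{1+|\tau_{10}-\tau_{01}|}{2},\qquad \zeta'=\frac{\zeta+\zeta_0}{2},\qquad \bar\tau=\max(\tau_{01},\tau_{10}).$$
The good region of class $i$ is $A_i^+=\{x\in\mathcal X:\tilde\eta_i(x)>\theta_i\}$. We allow any fixed $\theta_i\in[1-\zeta_0,\zeta_0]$, which covers both formulas for $A_i^+$ given in [11]. Balls are open, and $\lambda B$ is the ball $B$ dilated by $\lambda$ about its center.

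**Definition 1 (Purity).** The purity of $x\in\mathbf X_i$ is $\psi(x)=P(y=i\mid \tilde y=i,x)$. The *minimum purity* and *average purity* of an algorithm $\mathcal A$ with output $C_0,C_1$ are
$$\ell_{\mathcal A}=\min_{x\in C_0\cup C_1}\psi(x),\qquad 
\ell'_{\mathcal A}=\sum_{i=0}^1\frac1{|C_i|}\sum_{x\in C_i}\psi(x).$$
As usual $\min\emptyset=+\infty$. The average purity is defined only when both $C_i$ are nonempty.

By Bayes' rule, every $x\in\mathbf X_i$ satisfies
$$\psi(x)=h_i(\tilde\eta_i(x)),\qquad\text{where}\quad h_i(t)=\frac{\tau_{ii}}{\kappa}\Big(1-\frac{\tau_{1-i,i}}{t}\Big),\quad t>0. \tag{1}$$
Let $H=\min(h_0,h_1)$, and let $\ell_*$ be the essential infimum of the purity of one random datum.

An event holds *with high probability* (w.h.p.) if there are $c_1>0$ and $c_2\in(0,\frac12]$ such that its probability tends to $1$ as $n\to\infty$, uniformly over
$$c_1\log n\le k\le c_2n.$$
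The constants may depend on the distribution and on fixed parameters such as $\zeta$. A finite intersection of such events again holds w.h.p. This implies the form used in [11], which asks for probability at least $1-\delta$ when $n\ge N(\delta,\zeta)$, $q>1$ and $k\in[c_1\log^q n,c_2n]$, with $c_2<(e-1)/e$.

**Assumptions.** The assumptions listed in [11] are the following.

- **A1:** $\mathcal X$ is compact.
- **A2:** $\eta_0$ and $\eta_1$ are continuous.
- **A3:** $A_0^+$ and $A_1^+$ are connected.
- **A4:** $\tau_{01},\tau_{10}\in[0,\frac12)$.

Some parts of the theorem need two more.

- **A5:** $\mu$ is doubling: there is $D$ with $\mu(3B)\le D\mu(B)$ for all balls $B$ centered in $\mathcal X$.
- **A6:** $\mathcal X$ is connected and $\tau_{01},\tau_{10}>0$.

Both stand in for facts that [11] takes for granted. The proof of its Lemma 1 bounds the mass of a ball of radius $r$ above and below by positive multiples of $r^d$, and doubling is weaker than such bounds. The same lemma, at $t=0$, asserts that $G_0$ and $G_1$ are connected, and we use A6 only to obtain this.

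**Theorem 1 (Purity Guarantee).** *Assume A1, A2, A4 and $\bar\tau>0$, and let $\zeta\in(\zeta_0,1]$. The following hold w.h.p.*

1. *We have $\ell_{\mathcal A_\zeta}-\ell_{\mathcal A_0}>H(\zeta')-\ell_*$. In particular, if $\min\eta_0=\min\eta_1=0$, then*
$$\ell_{\mathcal A_\zeta}-\ell_{\mathcal A_0}>g_1(\zeta):=\frac{(1-\bar\tau)(\zeta'-\bar\tau)}{\kappa\,\zeta'}.$$
2. *Under A3 and A5, we have $\ell'_{\mathcal A_\zeta}-\ell'_{\mathcal A_0}>g_2(\zeta)$ whenever the left side is defined. Here $g_2(\zeta)>0$ is the explicit constant in (4).*
3. *Under A5 and A6, we have $Q_i=\mathbf X_i$ for both $i$. The two pools then coincide, so parts 1 and 2 also hold for the reduced pool.*

The increasing function $g_1$ is exactly the lower bound in [11, Theorem 1]. The condition $\min\eta_i=0$ is imposed in the supplement of [11]. Part 1 also contains the version given there without this condition (Appendix A.1). The requirement $\bar\tau>0$ is necessary, since without noise every purity equals $1$. For symmetric noise, part 2 needs neither A3 nor A5 (Appendix A.1).

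**Sketch of Proof.** The first lemma says that the vote measures the noisy posterior.

**Lemma 1 (Voting).** *Assume A1 and A2, and let $\epsilon>0$. W.h.p., $|v(x)-\tilde\eta_i(x)|<\epsilon$ for both $i$ and all $x\in\mathbf X_i$.*

By (1), every point of $C_i$ then has purity at least $h_i(\zeta-\epsilon)$, which gives part 1. The second lemma controls the component step.

**Lemma 2 (Connectivity).** *Assume A1 and A2. Let $K\subseteq\mathcal X$ be compact and connected, with $\tilde\eta_i>0$ on $K$. Suppose that the inequality in A5 holds for balls centered in $K$. W.h.p., $\mathbf X_i\cap K$ lies in one component of $G_i$.*

Taking $K=\overline{A_i^+}$ shows that a nonempty $C_i$ contains every passing point of $\mathbf X_i$. Up to an arbitrarily small error, no discarded point is then purer than a retained one, and a fixed fraction of the data is discarded with distinctly lower purity. This gives part 2. Taking $K=\mathcal X$ gives part 3.

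The same lemmas determine how much data is collected.

**Theorem 2 (Abundancy).** *Assume A1, A2 and A4–A6, and let $\epsilon>0$. For either pool, w.h.p. and for both $i$,*
$$P\big(\tilde y=i,\ \tilde\eta_i(x)>\zeta\big)-\epsilon\ \le\ \frac{|C_i|}{n}\ \le\ P\big(\tilde y=i,\ \tilde\eta_i(x)\ge\zeta\big)+\epsilon .$$

This corrects the limit $\mu\{\max_i\eta_i\ge\zeta\}$ stated for $(|C_0|+|C_1|)/n$ in [11, Theorem 2]. For example, take $\mu$ uniform on $[0,1]$, $\eta_1(x)=x$, $\tau_{01}=\tau_{10}=0.1$ and $\zeta=0.7$. That expression equals $0.6$, while the true limit is $0.4$.

**Remark on choosing $\zeta$.** In the setting of Theorem 2, the set $C_i$ w.h.p. has linear size if $\zeta<\max\tilde\eta_i$. By Lemma 1, it is w.h.p. empty if $\zeta>\max\tilde\eta_i$. The useful range is therefore $\zeta_0<\zeta<\min_i\max\tilde\eta_i$, and there the average purity is w.h.p. defined.

## 3 Counterexamples

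We show that neither A5 nor either half of A6 can be dropped. Each example satisfies A1–A4 and $\min\eta_0=\min\eta_1=0$, and produces nonempty sets $C_0,C_1$. We take $k=\lceil n^{1/4}\rceil$, which is eventually admissible for any $c_1,c_2,q$. All statements about the sample hold with probability tending to $1$.

Write $\pi_i=P(\tilde y=i)$. By the law of large numbers and Bayes' rule,
$$\frac1{|\mathbf X_i|}\sum_{x\in\mathbf X_i}\psi(x)\ \longrightarrow\ P(y=i\mid\tilde y=i)=h_i(\pi_i). \tag{2}$$

**A bottleneck in the density (full pool, without A5).** Let $\tau_{01}=0.1$, $\tau_{10}=0$ and $\zeta=0.6$. Then $h_0\equiv1$, so only class 1 affects the gain. On $[-1,1]$, let
$$\mu([0,t])=2\mu([-t,0])=\tfrac23e^{1-1/t},\qquad 0<t\le1 .$$
Let $\tilde\eta_1$ equal $1$ on $[-1,-0.1]$, $0.65$ on $[0,0.99]$ and $0.1$ at $1$, with linear interpolation. Then $0.76<\pi_1<0.77$.

For $t=2/(3\log n)$, the interval $[-t,t]$ has mass $en^{-3/2}$ and contains no data. Each of $[t,3t]$ and $[-3t,-t]$ contains of order $\sqrt n$ points, hence more than $k$. A point $x>t$ is closer to all of $[t,3t]$ than to any negative sample point, and symmetrically for $x<-t$. So no edge crosses $0$.

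The interval $K=[0.1,1]$ carries label-1 mass above $0.42$, and all but at most $e^{-9}$ of the label-0 mass. By Lemma 2, $Q_i\supseteq\mathbf X_i\cap K$ for both $i$, and by Lemma 1 both $C_i$ are nonempty. But $C_1\subseteq[0,1]$, so the gain in average purity is at most $h_1(0.65)-h_1(0.76)<0$.

**Two separated clusters (reduced pool, disconnected support).** Let $\tau_{01}=\tau_{10}=0.1$ and $\zeta=0.8$, so that $g_1(\zeta)=h_1(0.65)$. Let $\mu$ be uniform on $[-2,-1]\cup[1,2]$. For $x\in[1,2]$, let $\tilde\eta_1(x)=\tilde\eta_0(-x)=0.3(1+x)$.

No edge joins the two intervals, so Lemma 2 gives $Q_1=\mathbf X_1\cap[1,2]$ and $Q_0=\mathbf X_0\cap[-2,-1]$. Every vote in the reduced pool is unanimous. Thus $\ell_{\mathcal A_\zeta}\to h_1(0.6)<g_1(\zeta)$, and part 1 fails.

**One-sided noise (reduced pool, connected support).** Let $\tau_{01}=0.1$, $\tau_{10}=0$ and $\zeta=0.85$, and let $\mu$ be uniform on $[0,4]$. Fix a small $s>0$. Let $\tilde\eta_1$ equal $0.6$ on $[0,1-2s]$, $1$ on $[1-s,1+s]$, $0.8$ on $[1+2s,4-s]$ and $0.1$ at $4$, with linear interpolation.

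All edges are shorter than $s$, and $[1-s,1+s]$ contains no label 0. By Lemma 2, $Q_1=\mathbf X_1$, while $Q_0$ contains $\mathbf X_0\cap[1+2s,4]$ and lies to the right of $1+s$. So the label-1 points of $[0,1]$ receive unanimous votes. On $[1+3s,4]$ the two pools give the same votes. There all label-1 points fail, and the label-0 points near $4$ pass. Since $\pi_1=0.75+O(s)$, the gain in average purity is $h_1(0.6)-h_1(0.75)+O(s)<0$.

## 4 Conclusion

The purity of TopoFilter comes from its vote, which acts as a threshold on the probability that a label is correct. In the one-round analysis, connectivity serves only to ensure that the component step does not interfere with this threshold. The effect of alternating selection with retraining is not addressed here.

## Broader Impact

This work is theoretical. The examples suggest one practical caution: when a class occupies several weakly connected regions, keeping only the largest can discard its cleanest examples.

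## A Proofs of Purity and Abundancy

We use Hoeffding's inequality [5] in the following form. The average of $k$ independent $[0,1]$-valued variables differs from its mean by at least $t$ with probability at most $2e^{-2kt^2}$. Since $\mu$ has a density, distance ties have probability zero.

**Proof of Lemma 1.** By uniform continuity, choose $r>0$ such that $\tilde\eta_1$ varies by at most $\epsilon/2$ over distances up to $r$. Cover $\mathcal X$ by finitely many balls of diameter $r$ centered in $\mathcal X$. They have positive mass, because $\mathcal X$ is the support. Let $c_2$ be half the smallest mass. With probability tending to $1$, every ball contains more than $c_2n\ge k$ sample points. Each sample point then has its $k$ nearest neighbors within distance $r$.

Condition on such features. The labels of the neighbors of $x$ are independent, with means within $\epsilon/2$ of $\tilde\eta_1(x)$. So the fraction labeled 1 differs from $\tilde\eta_1(x)$ by at least $\epsilon$ with probability at most $2e^{-k\epsilon^2/2}$. The fraction labeled 0 differs from $\tilde\eta_0(x)$ by the same amount. For $c_1=4/\epsilon^2$, these probabilities sum over the $n$ points to at most $2/n$. ∎

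**Proof of Lemma 2.** Choose $\alpha,r>0$ such that $\tilde\eta_i\ge\alpha$ within distance $r$ of $K$, and put $c_1=2e^2D^3/\alpha$. Increasing $k$ only adds edges, so we may take $k=\lceil c_1\log n\rceil$.

Since $\mu$ has a density, each point of $K$ is the center of a ball $B$ with $\mu(27B)=k/(e^2n)$. By repeated doubling, balls of radius $r$ centered in $K$ have mass bounded away from zero. So for large $n$, all the chosen balls have radius less than $r$.

Take a finite subcover of $K$. Scan it in order of decreasing radius, keeping each ball that is disjoint from those already kept. This gives disjoint balls $B_1,\dots,B_m$. Their triples cover $K$, since a rejected ball meets a kept ball at least as large.

A datum falls in $B_j$ and has label $i$ with probability at least $\alpha k/(e^2D^3n)\ge 2n^{-1}\log n$. Hence $m\le n$, and $B_j$ misses $\mathbf X_i$ with probability at most $n^{-2}$. Also, $27B_j$ contains $k$ or more sample points with probability at most
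$$\binom nk\Big(\frac{k}{e^2n}\Big)^k\le e^{-k}\le n^{-2}.$$
So with probability at least $1-2/n$, every $B_j$ meets $\mathbf X_i$ and every $27B_j$ contains fewer than $k$ sample points.

On this event, any two sample points $u,w\in9B_j$ are adjacent, because everything within distance $\|u-w\|$ of $u$ lies in $27B_j$. If $3B_j$ meets $3B_l$ and $B_j$ is the larger ball, then both lie in $9B_j$. Their label-$i$ points therefore form a clique. Finally, the open balls $3B_j$ cover the connected set $K$ and each meets it, so any two are linked by a chain of intersecting ones. Every ball in the chain meets $\mathbf X_i$, which proves the lemma. ∎

### A.1 Proof of the Purity Theorem

By (1), $h_i$ is continuous and strictly increasing if $\tau_{1-i,i}>0$, and $h_i\equiv1$ otherwise. In the latter case $h_{1-i}(1)=1$, so $H=h_{1-i}$ on $(0,1]$. Since $\bar\tau>0$, the function $H$ is always strictly increasing on $(0,1]$.

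For any fixed $\epsilon\in(0,\zeta-\zeta')$, Lemma 1 shows that w.h.p. every $x\in\mathbf X_i$ satisfies
$$x\text{ passes}\ \Rightarrow\ \tilde\eta_i(x)>\zeta-\epsilon,\qquad\quad x\text{ fails}\ \Rightarrow\ \tilde\eta_i(x)<\zeta+\epsilon. \tag{3}$$

**Part 1.** By (1) and (3), $\ell_{\mathcal A_\zeta}\ge H(\zeta-\epsilon)$. Put $s=H(\zeta-\epsilon)-H(\zeta')>0$. Each datum has purity below $\ell_*+s$ with a fixed positive probability, so $\ell_{\mathcal A_0}<\ell_*+s$ w.h.p. Subtracting gives the first claim.

Now suppose $\min\eta_0=\min\eta_1=0$, and take $i$ with $\tau_{1-i,i}>0$. Near a zero of $\eta_i$, label $i$ occurs with positive probability and its purity $\tau_{ii}\eta_i/\tilde\eta_i$ is arbitrarily small. Hence $\ell_*=0$. Moreover $H(\zeta')\ge g_1(\zeta)$, because $\tau_{ii}\ge1-\bar\tau$ and $\tau_{1-i,i}\le\bar\tau<\zeta'$.

**Part 2.** By (3), the passing points of $\mathbf X_i$ lie in $A_i^+$. We may therefore assume that both $A_i^+$ are nonempty, since otherwise some $C_i$ is empty. By Lemma 2 with $K=\overline{A_i^+}$, these points lie in one component of $G_i$. If $C_i\neq\emptyset$, that component is $Q_i$. So $C_i$ is exactly the set of passing points of $\mathbf X_i$.

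Define
$$\beta_i=P\big(\tilde y=i,\ \tilde\eta_i(x)<\zeta_0\big),\qquad \gamma_i=h_i(\zeta')-h_i(\zeta_0),\qquad g_2(\zeta)=\frac{\beta_0\gamma_0+\beta_1\gamma_1}{4}. \tag{4}$$
To see that $g_2(\zeta)>0$, take $i$ with $\tau_{1-i,i}>0$. Then $\gamma_i>0$. Also $\beta_i>0$, since $0<\tilde\eta_i<\zeta_0$ on $A_{1-i}^+$, a nonempty open subset of the support.

Let $\omega_i=h_i(\zeta+\epsilon)-h_i(\zeta-\epsilon)$, and choose $\epsilon$ so small that $\omega_0+\omega_1<g_2(\zeta)$. Let $m_i$ be the mean purity of $C_i$, so that $m_i\ge h_i(\zeta-\epsilon)\ge h_i(\zeta')$. Deviations from $m_i$ sum to zero over $C_i$. Therefore
$$\ell'_{\mathcal A_\zeta}-\ell'_{\mathcal A_0}=\sum_{i=0}^1\frac1{|\mathbf X_i|}\sum_{x\in\mathbf X_i\setminus C_i}\big(m_i-\psi(x)\big).$$
Every point in the inner sum fails, so by (3) its term is at least $-\omega_i$. Every point of $\mathbf X_i$ with $\tilde\eta_i(x)<\zeta_0$ occurs in the sum, and its term is at least $\gamma_i$. By the law of large numbers, w.h.p. there are at least $\beta_in/2$ such points. Since $|\mathbf X_i|\le n$,
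$$\ell'_{\mathcal A_\zeta}-\ell'_{\mathcal A_0}\ \ge\ \sum_{i=0}^1\Big(\frac{\beta_i\gamma_i}{2}-\omega_i\Big)\ >\ g_2(\zeta).$$

**Part 3.** Under A6, $\tilde\eta_i\ge\tau_{1-i,i}>0$ on the connected set $\mathcal X$. Lemma 2 with $K=\mathcal X$ gives $Q_i=\mathbf X_i$. ∎

**Remark (general minimum purity).** Suppose $\tilde a_i=\min\tilde\eta_i>0$ for both $i$. Then $\ell_*=\min_i h_i(\tilde a_i)$, so the bound in part 1 is at least
$$\min_i\big[h_i(\zeta')-h_i(\tilde a_i)\big]=\min_i\frac{\tau_{ii}\,\tau_{1-i,i}\,(\zeta'-\tilde a_i)}{\kappa\,\zeta'\,\tilde a_i}.$$
This is the general bound stated in the supplement of [11].

**Remark (symmetric noise).** If $\tau_{01}=\tau_{10}>0$, then $h_0=h_1=h$ is concave. By (2), $\ell'_{\mathcal A_0}\to h(\pi_0)+h(\pi_1)\le2h(\frac12)$. By (3), $\ell'_{\mathcal A_\zeta}\ge2h(\zeta')$. So part 2 holds with the constant $h(\zeta')-h(\frac12)>0$, without A3, A5 or Lemma 2.

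### A.2 Proof of the Abundancy Theorem

As in part 3, w.h.p. the pools coincide and $C_i$ is the set of passing points of $\mathbf X_i$. For any $s>0$, Lemma 1 then gives, w.h.p.,
$$\{x\in\mathbf X_i:\tilde\eta_i(x)\ge\zeta+s\}\ \subseteq\ C_i\ \subseteq\ \{x\in\mathbf X_i:\tilde\eta_i(x)>\zeta-s\}.$$
As $s\downarrow0$, the probabilities that a datum belongs to the left and right sets tend to $P(\tilde y=i,\tilde\eta_i(x)>\zeta)$ and $P(\tilde y=i,\tilde\eta_i(x)\ge\zeta)$, respectively. Fix $s$ so that both are within $\epsilon/2$ of their limits, and apply the law of large numbers to the two sets. ∎
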